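# All or one: Tight hardness of unicolor clustering with dimensionality reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Unicolor Clustering with Dimensionality Reduction (UCDR) asks for a set of dimensions and an $\ell_1$ ball in those dimensions that covers many blue points and no red point. Huynh and Hormozdiari proved that a decision version is NP-complete, using large numbers and distance ties, and proposed a weighted relaxation (WUCDR). We show that it is NP-hard to distinguish instances in which *all* blue points can be covered from instances in which at most *one* can. In the latter instances, every ball also has a true positive rate at most $n^{-1/2+\varepsilon}$ above its false positive rate, where $n$ is the dimension and $\varepsilon>0$ is any constant. This holds for UCDR on data in $\{0,1,2\}^n$ and for WUCDR on data in $\{0,1,2,3\}^n$. When the number of selected dimensions is unrestricted, the coverage gap, both alphabet sizes and the exponent $1/2$ (for the unit margin of our positive instances) are optimal unless P = NP. For larger alphabets we also prove a lower bound in low dimension, with an exponent that is tight up to a constant factor under the Exponential Time Hypothesis.

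## 1 Introduction

A genetic test for a severe disorder is useful even if it recognizes only some cases, provided that it almost never flags a healthy person. Huynh and Hormozdiari [1] modeled this requirement geometrically. Cases are blue points, controls are red points, and the test is an $\ell_1$ ball in selected dimensions that contains no control. UCDR is the problem of covering as many cases as possible. WUCDR also allows fractional weights on the dimensions.

Theorem 2 of [1] states that it is NP-complete to decide whether some nonempty set of dimensions and some center leave no blue point farther away than a red point. The reduction is from equal subset sum, so it gives only weak NP-hardness. Its single red point is the midpoint of its two blue points, so its positive instances depend on a tie. It gives no bound on approximation and does not treat WUCDR.

**Related separation problems:** Eiben et al. [2] proved that separation by a Hamming ball with a *binary* center is NP-complete, even with two blue points. They also showed that separation by a Euclidean ball with a real center is a linear program. Maximizing agreement with a ball is hard within a constant factor [3], and one-sided agreement is hard to approximate for several classes, including halfspaces [4]. For halfspaces it is hard to distinguish agreement $1-\varepsilon$ from $1/2+\varepsilon$ [5, 6], but the noise is necessary, since exact separation is a linear program. Hardness of weak learning without noise is known for intersections of two halfspaces [7]. These results do not cover $\ell_1$ balls with real centers, and we know of no earlier strengthening of the theorem of [1].

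**The all-or-one gap:** We prove that even when one ball separates all cases from all controls, it is NP-hard to cover two cases without covering a control. Weights and extra dimensions do not help. Allowing false positives helps very little: it remains NP-hard to beat random guessing by $n^{-1/2+\varepsilon}$. The reduction is deterministic and uses at most four coordinate values. We complement it with algorithms showing that its parameters are optimal.

## 2 Methods

### 2.1 Problem definition and notations

**Data:** An instance consists of disjoint nonempty finite sets $B,R\subset\mathbb{Q}^n$ of blue and red points. We put $m=|B|+|R|$ and $[q]=\{1,\dots,q\}$. The indicator vector of a set $S$ of dimensions is $\mathbf 1_S$.

**Areas:** A *weighted distance function* has the form
$$f(x)=\sum_{j=1}^n w_j|x_j-c_j|,\qquad w\in[0,1]^n,\quad c\in\mathbb{R}^n .$$
It is *unweighted* if $w\in\{0,1\}^n$, and the dimensions of weight 1 are then the *selected* ones. An *area* is a set $\mathcal A=\{f\le\rho\}$ or $\mathcal A=\{f<\rho\}$. It is *unicolor* if it contains no red point. UCDR maximizes $|\mathcal A\cap B|$ over unweighted unicolor areas, and WUCDR does so over weighted ones. For any area we write
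$$\mathrm{TPR}(\mathcal A)=\frac{|\mathcal A\cap B|}{|B|},\qquad \mathrm{FPR}(\mathcal A)=\frac{|\mathcal A\cap R|}{|R|}.$$
As in Theorem 2 of [1], the number of selected dimensions is unrestricted.

**Margin:** We say that $f$ *separates $B$ from $R$ with unit margin* if, for some $\rho$, we have $f=\rho$ on $B$ and $f\ge\rho+1$ on $R$.

**Settings:** We treat two settings together.

- **(U)** The data lie in $\{0,1,2\}^n$, and the *admissible* functions and areas are the unweighted ones.
- **(W)** The data lie in $\{0,1,2,3\}^n$, and all weighted functions and areas are *admissible*.

### 2.2 Reduction framework

We reduce from 2-colorability of a 3-uniform hypergraph $H$, using two kinds of small instances.

#### 2.2.1 Pair gadgets and sphere gadgets

A *pair gadget* has two distinct blue points $u,v$ and a set $R_0$ of red points different from both. It is *blocked* if for every admissible $f$ some $x\in R_0$ satisfies
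$$f(x)\le\max\{f(u),f(v)\}.$$

A *sphere gadget* has a list $p_1,\dots,p_q$ of blue points, possibly with repetitions, and one red point $p_*$ outside the list. It is *blocked* if every admissible $f$ satisfies
$$f(p_*)\le \min_a f(p_a)+27\sigma,\qquad\text{where }\sigma=\max_a f(p_a)-\min_a f(p_a).$$
Thus the red point can be pushed away only by spreading out the blue distances.

Either gadget is *solvable* if an unweighted function whose center has coordinates in $\{0,2\}$ separates its blue points from its red points with unit margin.

**Lemma 1.** *In each of the settings (U) and (W), one can construct from $H$, in polynomial time, a pair gadget and a sphere gadget. Both are solvable if $H$ is 2-colorable, and both are blocked otherwise.*

#### 2.2.2 Combining the gadgets

The final instance consists of many blocks of dimensions, each carrying a gadget. Pair blocks prevent two blue points from being covered together. Sphere blocks spread the blue distances so widely that changing one block rarely moves a point across the boundary of an area.

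Taking all combinations of blue points would give an exponentially large instance. The next lemma selects polynomially many. The *oscillation* of a function is its maximum minus its minimum.

**Lemma 2.** *Fix $\delta\in(0,1)$ and an integer $D\ge1$. Let $t$ be a sufficiently large power of 2, and let $4\le q\le t$ be a power of 4. In time $t^{O(1)}$ one can compute the full table of a map $G:\{0,1\}^L\to[q]^t$, with $2^L\ge t^D$, that has the following property.*

*Let $a_1,\dots,a_L\in\mathbb R$ and $g_1,\dots,g_t:[q]\to\mathbb R$. Suppose that at least $K\ge1$ of the $g_\ell$ have oscillation at least $\sigma>0$. Then, for uniform $s\in\{0,1\}^L$ and every closed interval $I$ of length $\sigma$,*
$$\Pr\Big[\sum_{i=1}^L a_is_i+\sum_{\ell=1}^t g_\ell(G(s)_\ell)\in I\Big]=O\big(t^{\delta}\sqrt{q/K}\big).$$
*The implied constants depend only on $\delta$ and $D$.*

Turning violated linear equations into anti-concentration is an idea from the halfspace reductions [5, 6]. Our proof of Lemma 2 follows the hash-and-amplify plan of Gopalan, Kane and Meka [8], which goes back to Naor and Naor [9]. The generator of [8] has extra $\log\log$ factors in its seed length, which would make our reduction superpolynomial. We avoid them with the expander tree of [10], analyzed in the manner of derandomized squaring [11]. The terms $a_is_i$ are handled by the inner product extractor [12].

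## 3 Results

All proofs are in the supplementary materials.

### 3.1 Hardness of covering two points

**Theorem 3.** *Fix $\varepsilon\in(0,1/2)$ and either setting (U) or (W). It is NP-hard, under deterministic many-one reductions, to distinguish the following cases, even when $|B|\ge m^{1-\varepsilon}$.*

- ***Yes:** An unweighted function with center in $\{0,2\}^n$ separates $B$ from $R$ with unit margin.*
- ***No:** Every admissible area $\mathcal A$ satisfies both of the following:*
  - *(a) if $\mathcal A$ is unicolor, then $|\mathcal A\cap B|\le1$;*
  - *(b) $\mathrm{TPR}(\mathcal A)\le\mathrm{FPR}(\mathcal A)+n^{-1/2+\varepsilon}$.*

A small ball around one blue point is always unicolor, so the approximation ratio $|B|$ is trivial. By (a), no polynomial-time algorithm for UCDR or WUCDR has a smaller ratio unless P = NP.

The decision problem of [1] accepts ties. It is also strongly NP-hard, with or without weights.

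**Theorem 4.** *For data in $\{0,1,2,3\}^n$ with two blue points and arbitrarily many red points, it is NP-hard to distinguish the Yes case of Theorem 3 from the following case: for every $w\ne0$ and every center, some red point is strictly closer than some blue point.*

### 3.2 Hardness in few dimensions

The application in [1] selects only $O(\log m)$ dimensions. If coordinates may take many values, the problem is hard even when there are only that many dimensions in total.

**Theorem 5.** *Consider integer instances with two blue points and $n\le\log_2m$. It is W[1]-hard, with parameter $n$, to distinguish instances separated with unit margin by an unweighted function from instances in which no weighted unicolor area covers both blue points. Under the Exponential Time Hypothesis (ETH), this cannot be done in time $\varphi(n)\,m^{o(n)}$ for any computable $\varphi$.*

### 3.3 Matching algorithms

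**Theorem 6.**

1. *Whether a unicolor area covers all of $B$ can be decided in polynomial time for UCDR if each dimension takes at most two values, and for WUCDR if each takes at most three.*
2. *In the Yes case of Theorem 3, a randomized polynomial-time algorithm finds an unweighted area with expected $\mathrm{TPR}-\mathrm{FPR}=\Omega(1/\sqrt{n\log (2n)})$.*
3. *For arbitrary rational data, both questions in part 1 can be decided in time $(2m)^n$ times a polynomial in the input length.*

Parts 1 and 2, with the linear program in the proof of part 2, show that the alphabets and the exponent $1/2$ in Theorem 3 cannot be improved unless P = NP. Part 3 matches Theorem 5 up to a constant factor in the exponent.

## 4 Conclusion and future work

In the worst case, neither UCDR nor its weighted relaxation has a nontrivial polynomial-time approximation unless P = NP. For exact separation, weights make three-valued data tractable, but not four-valued data. Guarantees for methods such as the iterative heuristic of [1] must therefore use further properties of the input. A natural next step is to identify such properties in gene similarity data.

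## Supplementary materials

### S1 Construction of the gadgets

**Remark S1** ([13]). *It is NP-complete to decide whether the vertices of a 3-uniform hypergraph $H=(V,E)$ can be colored with two colors so that no edge is monochromatic.*

Assume $E\neq\emptyset$. Let $J=V\sqcup E$, and for $e\in E$ let $Q_e=e\cup\{e\}$, a four-element subset of $J$. A coloring $\chi:V\to\{\pm1\}$ is proper exactly when it extends to a map $J\to\{\pm1\}$ with sum zero on every $Q_e$. We call such an extension *balanced*.

Given $f$, let $\alpha_j,\beta_j,\gamma_j$ be the increments of $w_j|x-c_j|$ from 0 to 1, from 1 to 2, and from 2 to 3. We use three facts throughout:

- $-w_j\le\alpha_j\le\beta_j\le\gamma_j\le w_j$;
- if $c_j\le1$, then $\beta_j=\gamma_j=w_j$;
- if $c_j>1$, then $\alpha_j=-w_j$.

*Proof of Lemma 1.* We give four constructions. In each, solvability is proved assuming that $H$ is 2-colorable, and blocking is proved assuming that it is not.

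**Pair gadget for (W).** The dimensions form two sets $W_1,W_2$, each the vertex set of three disjoint copies of $H$. The point $u$ is 0 on $W_1$ and 2 on $W_2$, and $v$ is the reverse. Make a red point for every choice of

- a point $p\in\{u,v\}$,
- an edge or singleton $e$ in any of the six copies, and
- a two-element set $T$, disjoint from $e$, on which $p$ equals 2.

The red point is obtained from $p$ by setting the coordinates in $e$ to 1 and those in $T$ to 3.

*Solvable.* Select all dimensions. As the center, use the same proper $\{0,2\}$-coloring in each copy. Then $f(u)=f(v)$ by symmetry. Moving a coordinate of $p$ to 1 changes $f$ by $+1$ if it agrees with the center, and by $-1$ otherwise. On an edge, $p$ is constant and the center is not. So $e$ contributes at least $-1$, also when it is a singleton, while $T$ contributes $+2$.

*Blocked.* The case $w=0$ is trivial, so let $w\ne0$. Let $T_i$ consist of two lightest dimensions of $W_i$, and let $\mu_i$ be the larger of their weights. By symmetry assume $\mu_1\ge\mu_2$.

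If $\mu_1>0$, take a copy of $H$ in $W_1$ that avoids $T_1$, and color its vertices according to whether $c_j\le1$. It has a monochromatic edge $e$, whose total weight is at least $3\mu_1$. If $\mu_1=0$, let $e$ be any singleton of positive weight. In both cases $e$ avoids $T_1\cup T_2$ and has total weight greater than $2\mu_1$.

Choose $p\in\{u,v\}$ equal to 2 on $e$ if the centers on $e$ are at most 1, and equal to 0 on $e$ otherwise. Setting $e$ to 1 lowers $f$ by the total weight of $e$. The point $p$ equals 2 on $T_1$ or on $T_2$, and setting that pair to 3 raises $f$ by at most $2\mu_1$. The resulting red point is *strictly* closer than $p$.

**Sphere gadget for (W).** Use dimensions $j,j'$ for each $j\in J$, and one further dimension $*$. Let $o=(2,\dots,2)$. The blue points are
$$o,\qquad o-\mathbf 1_{\{j,j'\}},\qquad o-2\cdot\mathbf 1_{\{j,j'\}},\qquad o+\mathbf 1_{\{i\}}-\mathbf 1_{\{*\}},\qquad o-\mathbf 1_{Q_e},$$
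for all $j\in J$, all dimensions $i\ne*$, and all $e\in E$. The red point is $p_*=o+\mathbf 1_{\{i_0\}}$ for one fixed $i_0\neq *$.

*Solvable.* Take a balanced $\chi$ and select all dimensions. Put $c_*=0$, and put $(c_j,c_{j'})=(0,2)$ if $\chi_j=1$ and $(2,0)$ otherwise. Then $\alpha_j=\beta_j=\chi_j$, $\alpha_{j'}=\beta_{j'}=-\chi_j$, and $\gamma_i=\beta_*=1$. Every blue point has value $f(o)$, and $f(p_*)=f(o)+1$.

*Blocked.* Put $z=\beta_*$. Comparing blue points gives
$$|\alpha_j+\alpha_{j'}|\le\sigma,\qquad|\beta_j+\beta_{j'}|\le\sigma,\qquad|\gamma_i-z|\le\sigma,\qquad\Big|\sum_{j\in Q_e}\beta_j\Big|\le\sigma .$$
Suppose $z>5\sigma$. If $c_j,c_{j'}>1$ for some $j$, then $w_j+w_{j'}\le\sigma$, so $z\le\gamma_j+\sigma\le2\sigma$, a contradiction. Hence one dimension of each pair has $\beta=\gamma$. It follows that $|\beta_j-\chi_jz|\le2\sigma$ for some $\chi_j\in\{\pm1\}$.

Some edge $e$ is monochromatic under $\chi$, and then $|\sum_{j\in Q_e}\chi_j|\ge2$. This gives $2z\le9\sigma$, again a contradiction. Thus $z\le5\sigma$, and
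$$f(p_*)=f(o)+\gamma_{i_0}\le f(o)+6\sigma\le\min_af(p_a)+7\sigma .$$

**Pair gadget for (U).** Use dimensions $j,j'$ for each $j\in V$, and a set $Z$ of $|V|$ further dimensions. Fix $T\subseteq Z$ with $|T|=3$. Let $u=(0,\dots,0)$ and $v=(2,\dots,2)$. The red points are $\mathbf 1_{\{j,j'\}}$ for $j\in V$, and $v-\mathbf 1_{\hat e\cup T}$, where $\hat e$ is an edge or the primed copy of an edge.

*Solvable.* Take a proper coloring. Select $j$ if its color is $+1$ and $j'$ otherwise, with center 0. Select all of $Z$, with center 2. Then $f(u)=f(v)=2|V|$. Red points of the first kind are farther by 1, and those of the second kind by at least $-2+3=1$.

*Blocked.* Suppose every red point is farther than both $u$ and $v$. Then $\alpha_j+\alpha_{j'}>0$, so one of $j,j'$ has $\alpha>0$ and hence $\beta=1$. Color $j$ according to which one it is, choosing arbitrarily if both qualify. A monochromatic edge gives a set $\hat e$ on which $\beta=1$. Then $f(v-\mathbf 1_{\hat e\cup T})\le f(v)-3+3$, a contradiction.

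**Sphere gadget for (U).** Use dimensions $j,j'$ for $j\in J$, and $*$. The blue points are
$$0,\qquad\mathbf 1_{\{j,j',*\}},\qquad2\cdot\mathbf 1_{\{j,j',*\}},\qquad\mathbf 1_{Q_e}+2\cdot\mathbf 1_{\{*\}},$$
for all $j\in J$ and $e\in E$. The red point is $p_*=\mathbf 1_{\{j_0,j_0'\}}$ for one fixed $j_0$.

*Solvable.* Take a balanced $\chi$. Select $j$ if $\chi_j=1$ and $j'$ otherwise, with center 0. Select $*$ with center 2. Every blue point has value 2, and $f(p_*)=3$.

*Blocked.* It suffices to show $f(p_*)-f(0)\le26\sigma$. The left side is at most 2, so we may assume $\sigma<1/13$. We have
$$|\alpha_j+\alpha_{j'}+\alpha_*|\le\sigma,\qquad|\beta_j+\beta_{j'}+\beta_*|\le\sigma,\qquad\Big|\sum_{j\in Q_e}\alpha_j+\alpha_*+\beta_*\Big|\le\sigma .$$
The first two bounds give $0\le\beta_i-\alpha_i\le2\sigma$ in every dimension $i$. Since $w_i\in\{0,1\}$, one of $\alpha_i,\beta_i$ is an integer $a_i\in\{-1,0,1\}$, and both are within $2\sigma$ of it.

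The integers $a_j+a_{j'}+a_*$ and $\sum_{j\in Q_e}a_j+2a_*$ therefore have absolute value at most $13\sigma<1$, so they vanish. If $a_*=-1$, then every $a_j$ lies in $\{0,1\}$ and each $Q_e$ has exactly two ones. This would properly color $H$. So $a_*\ge0$, and $f(p_*)-f(0)\le\sigma-\alpha_*\le3\sigma$. □

*Proof of Theorem 4.* Use the pair gadget for (W). Its blocking argument gives a strict inequality whenever $w\ne0$. □

### S2 A small anti-concentrated sample space

**Remark S2** (Margulis and Gabber–Galil; see [14, Section 8]). *For every square $N$ there is an explicit 8-regular multigraph on $N$ vertices whose nontrivial eigenvalues have absolute value at most $5\sqrt2$.*

Taking even powers gives, for each $\lambda\in(0,1)$, a *$\lambda$-expander* on $N$ vertices: a regular multigraph whose nontrivial normalized eigenvalues have absolute value at most $\lambda$. Its degree is a power of 4 and is at most $(2/\lambda)^{O(1)}$.

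**Remark S3** (Esseen [15]). *There is an absolute constant $C$ such that every real random variable $X$ and every closed interval $I$ of length 1 satisfy $\Pr[X\in I]\le C\int_{-1}^1|\mathbb E e^{\mathrm i\tau X}|\,d\tau$.*

*Proof of Lemma 2.* Let $h=\log_2t$. Choose a rational constant $\lambda\in(0,1/2)$ with $(1-\lambda)^2\ge2^{-\delta/3}$, and put
$$\eta=\lambda(1-\lambda)^{2h}\ge\lambda t^{-\delta/3},\qquad\theta_i=\exp(-\eta(3/2)^i).$$
Let $r$ be the least integer with $\eta(3/2)^r\ge h$, and put $\Gamma=2^r$. Then
$$\theta_r\le\frac1t,\qquad\Gamma\le\Big(\frac{3h}{2\eta}\Big)^2=O(t^\delta),\qquad\prod_{i=1}^r\theta_i^{-1}\le e^{9h/2}.\tag{1}$$
In particular $r\le h$ for large $t$.

**First step: an expander tree.** Let $S_0=[q]$, where each seed outputs itself. For $1\le i\le h$, let $S_i$ be the set of directed edges of a $\lambda_i$-expander on $S_{i-1}$. An edge outputs the concatenation of the outputs of its two endpoints. We take $\lambda_i=\lambda$ for $i\le h-r$, and $\lambda_{h-r+i}=\theta_i/4$ for $1\le i\le r$. Each $|S_i|$ is a power of 4, and $|S_h|=t^{O(1)}$ by (1).

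The $t$ output positions are the leaves of a binary tree. Place a function $F_\ell:[q]\to\mathbb C$ of modulus 1 at each leaf. For a node $\nu$ of height $i$, multiply the functions below it, evaluated on the output of a uniform seed in $S_i$. Let $\zeta_\nu$ be the modulus of the expectation of this product. Put
$$y_\ell=1-|\mathbb E_{a\in[q]}F_\ell(a)|,\qquad Y_\nu=\sum_{\ell\text{ below }\nu}y_\ell,\qquad Y=\sum_\ell y_\ell .$$
Let $\zeta',\zeta''$ be the values at the children of $\nu$. Split each child's product into its mean and its mean-zero part, and apply the eigenvalue bound. This gives
$$\zeta_\nu\le\zeta'\zeta''+\lambda_i\sqrt{(1-\zeta'^2)(1-\zeta''^2)}\le\zeta'\zeta''+\lambda_i(1-\zeta'\zeta'').\tag{2}$$

For $i\le h-r$ we claim that
$$1-\zeta_\nu\ge(1-\lambda)^{2i}\min\{\lambda,Y_\nu\}.$$
This holds at the leaves. If $x',x''\le\lambda$ are the claimed bounds at the children, then (2) gives
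$$1-\zeta_\nu\ge(1-\lambda)(x'+x''-x'x'')\ge(1-\lambda)^2(x'+x'').$$
The claim follows because $\min\{\lambda,\cdot\}$ is subadditive.

Suppose that all $\Gamma$ nodes of height $h-r$ have $Y_\nu\ge1$. Then each has $\zeta_\nu\le1-\eta\le\theta_0$. For $0\le\theta\le1$ we have $1-\theta^2\le4(1-\sqrt\theta)$, and hence
$$\theta^2+\tfrac14\theta^{3/2}(1-\theta^2)\le\theta^{3/2}.$$
By (2) and induction, every node of height $h-r+i$ has $\zeta_\nu\le\theta_i$. So the root has value at most $1/t$.

**Second step: spreading the functions.** Identify $[t]$ with $\mathbb F_t$. Place $F_\ell$ at the leaf $\pi(\ell)$, where $\pi$ is a uniform affine permutation. Two distinct indices go to a uniform pair of distinct leaves. So at height $h-r$, each $Y_\nu$ has mean $Y/\Gamma$ and variance at most $Y/\Gamma$. If $Y\ge2\Gamma$, Chebyshev's inequality and a union bound show that some $Y_\nu$ is below 1 with probability at most $4\Gamma^2/Y$.

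Let $S$ be the set of pairs consisting of $\pi$ and a seed in $S_h$. Let $G_0:S\to[q]^t$ output at index $\ell$ the symbol at leaf $\pi(\ell)$. We obtain
$$\Big|\mathbb E\prod_\ell F_\ell(G_0(\cdot)_\ell)\Big|\le\frac{4\Gamma^2}{Y}+\frac1t .\tag{3}$$
This bound is trivially true when $Y<2\Gamma$.

**Third step: hiding the seed.** Let $\mathbb F$ be the smallest field of characteristic 2 with $|\mathbb F|\ge t^D|S|$. Choose a map $\psi:\mathbb F\to S$ whose fibers differ in size by at most one. Read $s\in\{0,1\}^L$, with $L=6\log_2|\mathbb F|$, as a pair $(s',s'')\in\mathbb F^3\times\mathbb F^3$. Define
$$G(s)=G_0\big(\psi(\langle s',s''\rangle)\big).$$
The table has size $t^{O(1)}$, and $2^L\ge t^D$.

For $x\in\mathbb F$ put $\Phi(x)=\prod_\ell F_\ell(G_0(\psi(x))_\ell)$. Its mean differs from the expectation in (3) by at most $|S|/|\mathbb F|\le1/t$. Expand $\Phi$ in additive characters. By Parseval's identity and Cauchy–Schwarz, the moduli of the coefficients sum to at most $|\mathbb F|^{1/2}$.

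For a nontrivial character $\omega$, the matrix $(\omega(\langle s',s''\rangle))_{s',s''}$ is a Hadamard matrix. Hence, for any functions $U',U''$ of modulus 1,
$$|\mathbb E\,U'(s')U''(s'')\,\omega(\langle s',s''\rangle)|\le|\mathbb F|^{-3/2}.$$
The nontrivial characters thus contribute at most $1/|\mathbb F|\le1/t$ in total. Since $Y\le t$,
$$\Big|\mathbb E\,U'(s')U''(s'')\prod_\ell F_\ell(G(s)_\ell)\Big|\le\min\Big\{1,\frac{7\Gamma^2}{Y}\Big\}\le\frac{2}{1+Y/(7\Gamma^2)}.\tag{4}$$

**Fourth step: intervals.** Rescale so that $\sigma=1$, and let $X$ be the sum in the lemma. Let $\mathcal K$ be a set of $K$ indices whose oscillations $\sigma_\ell$ are at least 1. Take $F_\ell=e^{\mathrm i\tau g_\ell}$. Pairing a maximizer and a minimizer of $g_\ell$ shows, for $\ell\in\mathcal K$, that
$$y_\ell\ge\frac2q\big(1-|\cos(\tau\sigma_\ell/2)|\big)\ge\frac1q\sin^2(\tau\sigma_\ell/2).$$
The factor $e^{\mathrm i\tau\sum a_is_i}$ has the form $U'(s')U''(s'')$. Put $A=K/(7q\Gamma^2)$. By (4) and Jensen's inequality,
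$$|\mathbb Ee^{\mathrm i\tau X}|\le\frac1K\sum_{\ell\in\mathcal K}\frac{2}{1+A\sin^2(\tau\sigma_\ell/2)} .$$
Each summand has period at most $2\pi$ and mean $2/\sqrt{1+A}$ over a period. Its integral over $[-1,1]$ is therefore $O(A^{-1/2})=O(t^\delta\sqrt{q/K})$. Remark S3 completes the proof. □

### S3 The all-or-one reduction

*Proof of Theorem 3.* Build the gadgets of Lemma 1, in dimensions $d_1$ (pair) and $d_2$ (sphere). Repeat entries of the sphere list so that $q$ is a power of 4. Let $M=\max\{d_1,d_2,q,|R_0|\}$. Let $t$ be the least power of 2 exceeding both $M^{4/\varepsilon}$ and a sufficiently large constant depending on $\varepsilon$. Apply Lemma 2 with $\delta=\varepsilon/4$ and $D=\lceil2/\varepsilon\rceil$. Then $L=O(\log t)$.

**The instance.** There are $L$ pair blocks and $t$ sphere blocks, so $n=Ld_1+td_2$ and $t\le n\le2Mt$. For each $s\in\{0,1\}^L$, make a blue point $b(s)$. Its $i$th pair block is $u$ if $s_i=0$ and $v$ otherwise. Its $\ell$th sphere block is $p_{G(s)_\ell}$. The red set is $R=R_1\cup R_2$, where

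- $R_1$ contains all points obtained from a blue point by replacing one pair block with a point of $R_0$;
- $R_2$ contains the points $x(s,\ell)$ obtained from $b(s)$ by replacing sphere block $\ell$ with $p_*$.

The sets $B,R_1,R_2$ are pairwise disjoint. The points $b(s)$ are distinct, and so are the points $x(s,\ell)$. Thus
$$|B|=2^L,\qquad|R_2|=t|B|,\qquad|R_1|\le LM|B| .$$
So $m\le3t|B|\le|B|^{1+\varepsilon}$, which gives $|B|\ge m^{1-\varepsilon}$. The construction takes polynomial time.

**Yes case.** If $H$ is 2-colorable, use the gadget solution in every block. All blue points have the same distance, and replacing one block by a red point adds at least 1.

**No case, part (a).** Suppose $H$ is not 2-colorable, and let $\mathcal A$ be an admissible area with function $f$ and radius $\rho$. The restriction of $f$ to each block is admissible.

Suppose $\mathcal A$ contains two blue points. In some pair block, one of them has $u$ and the other has $v$. Take the one with the larger contribution from this block. Since the gadget is blocked, replacing this block by a suitable point of $R_0$ does not increase $f$. So $\mathcal A$ contains a red point.

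**No case, part (b).** Let $g_\ell(a)$ be the contribution of $p_a$ in sphere block $\ell$, and let $\sigma_\ell$ be the oscillation of $g_\ell$. Up to an additive constant, $f(b(s))$ is a sum of the form in Lemma 2. Since the sphere gadget is blocked,
$$f(x(s,\ell))\le f(b(s))+27\sigma_\ell .$$
Hence, if $b(s)\in\mathcal A$ and $x(s,\ell)\notin\mathcal A$, then $\sigma_\ell>0$ and $f(b(s))\in[\rho-27\sigma_\ell,\rho]$.

Order the sphere blocks by decreasing $\sigma_\ell$. For the block of rank $K$, cover this interval by 27 intervals of length $\sigma_\ell$. Lemma 2 bounds the probability of the event by $O(t^\delta\sqrt{M/K})$. Averaging over the blocks gives
$$\mathrm{TPR}(\mathcal A)-\frac{|\mathcal A\cap R_2|}{|R_2|}\le O\big(t^\delta\sqrt{M/t}\big).$$
Moreover $\mathrm{FPR}(\mathcal A)\ge|\mathcal A\cap R_2|/|R_2|-|R_1|/|R|$, and $|R_1|/|R|\le LM/t$. Using $M\le t^{\varepsilon/4}$, we get
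$$\mathrm{TPR}(\mathcal A)-\mathrm{FPR}(\mathcal A)\le O\big(t^{-1/2+3\varepsilon/8}\big).$$
On the other hand, $n^{-1/2+\varepsilon}\ge(2Mt)^{-1/2}t^\varepsilon\ge t^{-1/2+7\varepsilon/8}/\sqrt2$. This proves (b) for our choice of $t$. □

### S4 Hardness in few dimensions

**Remark S4** (see [16]). *Deciding whether an $N$-vertex graph has a $k$-clique is W[1]-hard. Under ETH it has no algorithm with running time $\varphi(k)N^{o(k)}$ for computable $\varphi$.*

As in the reduction for boxes in [17], two dimensions encode a vertex, and red points exclude non-edges. We take two copies of the construction in order to control the weights.

*Proof of Theorem 5.* Let the graph have vertex set $[N]$, let $k\ge2$, and put $\Lambda=10(N+1)$. Vertex $a$ has *position* $\Lambda+10a$. Label each integer in $[\Lambda,2\Lambda]$ by a vertex with nearest position. The dimensions are two copies of $\{1,1',\dots,k,k'\}$, so $n=4k$. The blue points are $u=(0,\dots,0)$ and $v=(3\Lambda,\dots,3\Lambda)$.

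Each red point is obtained from a blue point, its *parent*, in two moves. First we reset some coordinates in one copy. Then we move one coordinate of the other copy outward by $\tau$, to $-\tau$ from $u$ or to $3\Lambda+\tau$ from $v$. We make all such points of the following types.

1. Reset one coordinate to $2\Lambda$ (from $u$) or to $\Lambda$ (from $v$), with $\tau=2\Lambda$.
2. Reset both $j$ and $j'$ to $2\Lambda$ (from $u$) or to $\Lambda$ (from $v$), with $\tau=2\Lambda+2$.
3. From $u$, reset $(i,i',j,j')$ to $(x,3\Lambda-x,y,3\Lambda-y)$, with $\tau=6\Lambda-6$. Here $i\ne j$, and $x,y\in[\Lambda,2\Lambda]$ are integers whose labels are equal or nonadjacent.

Suppose $a_1,\dots,a_k$ is a clique. Select all dimensions, and in both copies put $c_j=\Lambda+10a_j$ and $c_{j'}=3\Lambda-c_j$. Then $f(u)=f(v)$. A red point of type 1 is farther by at least 20, and one of type 2 by exactly 2. One of type 3 is farther by $2|x-c_i|+2|y-c_j|-6$. This is at least 4, because the labels of $x,y$ cannot be $a_i,a_j$.

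Conversely, suppose that some weighted $f$ puts every red point farther than its parent. Let $\mu$ be the smallest weight. Use a dimension of weight $\mu$ for the outward move, which then adds at most $\mu\tau$, and consider the other copy.

Type 1 forces every center in that copy into $(\Lambda,2\Lambda)$. Otherwise one of the two resets would lower $f$ by at least $2\Lambda\mu$. Consequently every reset contributes a nonpositive change, and replacing its weight by $\mu$ can only increase that change. So for each red point under consideration, $\tau$ plus the change from the resets *at unit weights* is positive.

For type 2 this says $|c_j+c_{j'}-3\Lambda|<1$. Let $x_j$ be an integer nearest to $c_j$. Then
$$|x_j-c_j|+|3\Lambda-x_j-c_{j'}|-(c_j+c_{j'})<3-3\Lambda .$$
If $x_i$ and $x_j$ had equal or nonadjacent labels for some $i\neq j$, type 3 would give $0<2(3-3\Lambda)+6\Lambda-6=0$. So the labels of $x_1,\dots,x_k$ form a clique.

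Finally, add the $2^n$ red points $\{9\Lambda,9\Lambda+1\}^n$. They are far from the center built from a clique, so both directions remain valid. Now $2^n\le m\le2^{4k}+O(k^3N^2)$, and the theorem follows from Remark S4. □

### S5 The algorithms

*Proof of Theorem 6.*

**Part 1.** On three values $a_1<a_2<a_3$, the function $w|x-c|$ is determined up to a constant by its two secant slopes $\alpha\le\beta$. Every pair $\alpha\le\beta$ occurs for some $w\ge0$. If $\alpha+\beta\ge0$, take $w=\beta$ and a suitable $c\in[a_1,a_2]$. Otherwise take $w=-\alpha$ and a suitable $c\in[a_2,a_3]$.

The conditions $f(x)-f(b)\ge1$, for $x\in R$ and $b\in B$, are therefore a linear program in the slopes. By scaling, it is feasible exactly when strict separation is possible with weights in $[0,1]$.

With two values, each dimension has one unconstrained slope. Scale a solution so that all slopes lie in $[-1,1]$. Each slope is then realized with weight 1 and a center between the two values.

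**Part 2.** We use randomized rounding [18]. Each dimension has three options: unselected, selected with center 0, or selected with center 2. By linear programming, find a distribution on the options for each dimension, and a number $\rho$, such that $\mathbb Ef\le\rho$ on $B$ and $\mathbb Ef\ge\rho+1$ on $R$. This program is feasible in the Yes case. Sample the options independently.

Put $\Delta=\lceil3\sqrt{n\ln(5n)}\rceil$. For a data point $x$, the error $\xi=f(x)-\mathbb Ef(x)$ has mean zero and satisfies $|\xi|\le3n$. Hoeffding's inequality gives $\Pr[|\xi|>\Delta]\le p$, where $p=2/(25n^2)$.

Choose the radius uniformly from $[\rho-\Delta,\rho+\Delta+1]$. Given $f$, a blue point is covered with probability at least $(\Delta+1-\xi)/(2\Delta+1)$, truncated to $[0,1]$. A red point is covered with probability at most $(\Delta-\xi)/(2\Delta+1)$, truncated likewise. Truncation matters only when $|\xi|>\Delta$, and it changes the value by at most $3n/(2\Delta+1)$. Therefore
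$$\mathbb E[\mathrm{TPR}-\mathrm{FPR}]\ge\frac{1-6np}{2\Delta+1}\ge\frac1{4\Delta+2}.$$
The argument uses only feasibility of the program. So the program also distinguishes, deterministically, the Yes case from the case in which every unweighted area has $\mathrm{TPR}-\mathrm{FPR}<1/(4\Delta+2)$.

**Part 3.** Moving a center coordinate to the nearest point in the range of the data changes $f$ on the data only by a constant. So we may enumerate, for each dimension, an interval between consecutive data values that contains $c_j$. A constant dimension needs only one choice. This cell decomposition is also used in [19].

On each of the at most $m^n$ cells, $f(x)$ is linear in the variables $w_j$ and $w_jc_j$, and so are the constraints defining the cell. Maximizing $\min_Rf-\max_Bf$ is then a linear program, and we test whether its optimum is positive. For UCDR we also enumerate $w\in\{0,1\}^n$. □
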